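\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title[The critical schedule of adaptive kinetic annealing]{On the exact rate and the critical cooling schedule of kinetic annealing tuned by its running minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

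\begin{abstract}
Choi (2020) introduced a kinetic annealing diffusion whose landscape is flattened above a threshold, and proposed to let the threshold follow the running minimum of the target $U$. We determine the long-time law of this non-Markovian process. Under a condition on the cooling schedule that does not involve $U$, the law matches, with relative error tending to zero in the tails, the equilibrium that one would use if $\min U$ were known. For Choi's flattening functions, one explicit schedule gives $\Pb(U(X_t)>\min U+\delta)=t^{-1+o(1)}$ for every admissible $U$ and every $\delta>0$. This schedule is faster than logarithmic, and it is critical: beyond it the process can be trapped. If the flattening function is linear at the origin, power-law cooling is allowed. The main step is to show that the process sets very few records, so that it is Markovian on long time intervals.
\end{abstract}

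\maketitle
\tableofcontents

\section{Introduction}

Simulated annealing looks for the minimum $U_{\min}$ of a function $U:\R^d\to\R$ by running a diffusion at a temperature $\epsilon_t$ that tends to zero. For the overdamped Langevin diffusion, the schedule $\epsilon_t=E/\ln t$ succeeds when $E$ exceeds the critical height $E_*$ of $U$, and it can fail when $E<E_*$ \cite{HKS}. The kinetic Langevin diffusion has the same threshold \cite{Mon,JM}. For kinetic annealing, He, Tan and Wu \cite{HTW} prove
\begin{equation}\label{eq:HTW}
\Pb(U(X_t)>U_{\min}+\delta)\le t^{-\min\{\delta/E,\ (1-E_*/E)/2\}+o(1)},
\end{equation}
and Wang and Zhu \cite{WZ} have recently obtained the same exponent for third-order dynamics. This exponent is at most $1/2$, it vanishes with $\delta$, and it requires an upper bound on $E_*$.

Building on the overdamped method of Fang, Qian and Gong \cite{FQG}, Choi \cite{Choi} lowers the barriers by changing the landscape. Given a non-decreasing function $f$ and a threshold $c$, he sets
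\[
H_{\epsilon,c}(x)=\int_{U_{\min}}^{U(x)}\frac{du}{f((u-c)_+)+\epsilon}+\ln\big(f((U(x)-c)_+)+\epsilon\big)
\]
and considers the process $Z=(X,Y)$ given by
\begin{equation}\label{eq:sde}
dX_t=Y_t\,dt,\qquad dY_t=-\frac{Y_t}{\epsilon_t}\,dt-\epsilon_t\nabla H_{\epsilon_t,c_t}(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
The force does not involve $U_{\min}$, since
\begin{equation}\label{eq:force}
\nabla H_{\epsilon,c}=\frac{1+f'(U-c)\one_{\{U\ge c\}}}{f((U-c)_+)+\epsilon}\,\nabla U .
\end{equation}
For fixed parameters the equilibrium is $\pi_{\epsilon,c}\propto\exp(-H_{\epsilon,c}(x)-|y|^2/2\epsilon)$.

Theorem 1.1 of \cite{Choi} concerns a constant threshold $c>U_{\min}$. It replaces $E_*$ by a clipped height $c_*$, and for $E>c_*$ it gives the exponent $\min\{\delta/2E,(1-c_*/E)/2\}-o(1)$. Choosing $c$ and $E$ still requires information on $U$. Theorem 1.2 of \cite{Choi} therefore takes $c_t$ to be a mollification of the running minimum
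\[
\M_t=\min_{s\le t}U(X_s).
\]
The resulting algorithm is called IAKSA. That theorem states a polynomial bound, with exponent below $1/2$, for a logarithmic schedule whose energy level is built from $\M_t$ and $U_{\min}$. Its proof applies an estimate for deterministic thresholds after conditioning on the history of $\M$. Such conditioning changes the law of the driving noise, and we do not rely on that argument.

Feeding the best value found so far back into the dynamics is an old idea. It appears in \cite{FQG} and in the stochastic tunneling heuristic of Wenzel and Hamacher \cite{WH}. The rigorous results that we know of avoid this feedback. The algebraic rates of Engquist, Ren and Yang \cite{ERY1,ERY2} and the ``fraudulent'' algorithms studied by Bena\"im and Miclo \cite{BM} take $U_{\min}$ as an input. In \cite{ERY2} the running minimum is tested as a substitute, but it is not covered by the convergence theorem. Power-law cooling is obtained in \cite{Choi22} for finite spin systems with a non-adaptive threshold. Kontoyiannis and Meyn \cite{KM} retain the best state of fixed-temperature Langevin runs, and this state does not affect the exploration.

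We analyse \eqref{eq:sde} with the feedback in place. The relevant quantity turns out to be
\[
\Phi(\epsilon)=\int_0^1\frac{du}{f(u)+\epsilon}.
\]
Up to terms of order $\ln(1/\epsilon)$, this is the largest barrier that can survive when the threshold lies below the current position. It depends on $f$ alone. Our contributions are as follows.

\begin{enumerate}
\item \textbf{The exact asymptotic law.} Under a condition on $\Phi(\epsilon_t)$, the law of $Z_t$ matches $\pi_{\epsilon_t,U_{\min}}$. This gives an asymptotic equivalent of the failure probability, including its constant (Theorem \ref{thm:main}).
\item \textbf{Faster cooling and a better rate, with no information on $U$.} For the functions $f$ of \cite{Choi}, a single schedule with $\epsilon_t=o(1/\ln t)$ achieves the rate $t^{-1+o(1)}$ for all $U$ and $\delta$ (Corollary \ref{cor:flat}). When $f'(0)>0$, power-law cooling gives polynomial accuracy (Corollary \ref{cor:power}).
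\item \textbf{A universal critical schedule.} For the functions $f$ of \cite{Choi} and schedules with $\Phi(\epsilon_t)\sim\theta\ln t$, the algorithm converges if $\theta<1$. If $\theta>1$, any non-degenerate local minimum can trap it (Theorem \ref{thm:trap}).
\end{enumerate}

\subsection{Notations}
We write $a_+=\max\{a,0\}$, $\pi(g)=\int g\,d\pi$, and $a_t\sim b_t$ if $a_t/b_t\to1$. The filtration is $(\F_t)$. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and may depend on the data in Assumption \ref{ass}, but not on time.

\subsection{Overview of the main results}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $U$ is $C^2$ with bounded Hessian, and $x\cdot\nabla U(x)\ge r|x|^2-M$ for some $r,M>0$.
\item $f:[0,\infty)\to[0,\infty)$ is bounded, non-decreasing and twice differentiable, with $f(0)=0<f(u)$ for $u>0$. The function $(1+u)(f'(u)+|f''(u)|)$ is bounded.
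\item The schedule is deterministic, positive and $C^1$, with $\epsilon_t=O(1/\ln t)$ and $|\epsilon_t'|=O(1/t)$.
\item $c_t$ is a non-anticipating measurable functional of $X$, and for some integer $\ell\ge1$,
\[\M_t\le c_t\le\M_{(t-\ell)_+}.\]
\item $Z_0$ has finite moments of all orders.
\end{enumerate}
\end{assumption}

Item (2) covers the functions of \cite{Choi}, provided that they are positive on $(0,\infty)$ and have bounded second derivative. It also covers $f=\frac12\arctan$, which is used in the experiments there. Item (4) covers the choice $c_t=\M_t$, the mollified threshold of \cite{Choi}, and periodic updates. We assume nothing about the critical points of $U$, and $Z_0$ need not have a density. The drift has linear growth, so \eqref{eq:sde} has a weak solution, unique in law, by Girsanov's theorem \cite[Section 5.3]{KS}.

Put $\pi^*_\epsilon=\pi_{\epsilon,U_{\min}}$ and $\bar U=U-U_{\min}$, and define
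\begin{align*}
\mathcal Z(\epsilon)&=\int_{\R^d}\frac{\epsilon}{f(\bar U)+\epsilon}\exp\Big(-\int_0^{\bar U}\frac{du}{f(u)+\epsilon}\Big)dx,\\
I(\delta)&=\int_{\{\bar U>\delta\}}\frac1{f(\bar U)}\exp\Big(-\int_1^{\bar U}\frac{du}{f(u)}\Big)dx .
\end{align*}
We shall see that $0<I(\delta)<\infty$ and that $\kappa\epsilon^{d/2}\le\mathcal Z(\epsilon)\le C$ for small $\epsilon$.

\begin{theorem}[Asymptotic law of IAKSA]\label{thm:main}
Suppose that Assumption \ref{ass} holds and that, for all large $t$,
\begin{equation}\label{eq:cool}
\Phi(\epsilon_t)+(3d+5)\ln(1/\epsilon_t)\le\ln t-(\ln t)^{2/3}.
\end{equation}
Then the following hold as $t\to\infty$.
\begin{enumerate}
\item Uniformly over Borel sets $A\subset\R^{2d}$,
\[
\big|\Pb(Z_t\in A)-\pi^*_{\epsilon_t}(A)\big|\le o(1)\big(\pi^*_{\epsilon_t}(A)+\epsilon_te^{-\Phi(\epsilon_t)}\big).
\]
\item For every $\delta>0$,
\[
\Pb(U(X_t)>U_{\min}+\delta)\sim I(\delta)\,\frac{\epsilon_t\,e^{-\Phi(\epsilon_t)}}{\mathcal Z(\epsilon_t)} .
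\]
\item With probability $1-O(t^{-2})$,
\[
\M_t-U_{\min}\le\big(e^{(\ln t)^{2/3}}\,\epsilon_t^{-d-2}\,t^{-1}\big)^{2/d}.
\]
\end{enumerate}
\end{theorem}

The functions $f$ allowed in \cite{Choi} satisfy $f'(0)=0$. In this case the theorem takes the following form.

\begin{corollary}\label{cor:flat}
Suppose that Assumption \ref{ass} holds and $f'(0)=0$. Fix $\delta>0$ and let $p(t)=\Pb(U(X_t)>U_{\min}+\delta)$.
\begin{enumerate}
\item If $\Phi(\epsilon_t)\sim\theta\ln t$ with $0<\theta<1$, then $p(t)=t^{-\theta+o(1)}$.
\item The schedule defined for large $t$ by $\Phi(\epsilon_t)=\ln t-2(\ln t)^{2/3}$ satisfies Assumption \ref{ass}(3) and $\epsilon_t=o(1/\ln t)$. For this schedule,
\[p(t)=t^{-1+o(1)},\qquad \M_t-U_{\min}\le t^{-2/d+o(1)}\quad\text{almost surely}.\]
\item If $\epsilon_t=E/\ln t$, with any $E>0$, then $\ln p(t)\sim-\Phi(\epsilon_t)$. In particular $p(t)\to0$, but more slowly than any power of $t$.
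\end{enumerate}
\end{corollary}

Item (2) at least doubles the exponents in \eqref{eq:HTW} and in both theorems of \cite{Choi}, and it removes their dependence on $\delta$ and on the landscape. Item (3) shows that the polynomial bound of \cite[Theorem 1.2]{Choi} cannot hold with a constant energy level. We do not treat the random energy level used there, whose definition involves $U_{\min}$.

\begin{corollary}\label{cor:power}
Suppose that Assumption \ref{ass} holds and $f'(0)>0$, and put $\nu=1+1/f'(0)$. Let $\epsilon_t=t^{-\alpha}$ for large $t$, where $0<\alpha<1/(\nu+3d+4)$. Then for all large $t$ and all $\delta\in(0,1]$,
\[
\Pb(U(X_t)>U_{\min}+\delta)\le C\,\delta^{-\nu}\,t^{-\alpha(\nu-d/2)} .
\]
\end{corollary}

For instance, if $f'(0)\le1/d$, then $U(X_t)\le U_{\min}+t^{-\alpha/2}$ with probability $1-O(t^{-\alpha/2})$. The second theorem shows that the constant $1$ in Corollary \ref{cor:flat} cannot be increased.

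\begin{theorem}[Failure beyond the critical schedule]\label{thm:trap}
Suppose that Assumption \ref{ass} holds, $f'(0)=0$, and $\Phi(\epsilon_t)\sim\theta\ln t$ with $\theta>1$. Let $x_0$ be a local minimum of $U$ with positive definite Hessian, lying in the support of the law of $X_0$. Then
\[
\Pb\big(U(X_t)\ge U(x_0)\text{ for all }t\ge0\big)>0 .
\]
\end{theorem}

As an example, let $f(u)=u^3$ near $0$. Then $\Phi(\epsilon)=\frac{2\pi}{3\sqrt3}\epsilon^{-2/3}+O(1)$, so the critical schedule is $\big(2\pi/(3\sqrt3\ln t)\big)^{3/2}$, whatever the landscape and the dimension. A barrier at the rate $1/t$, for algorithms that keep exploring, was also observed in discrete time in \cite[Proposition 1]{ERY1}. Our statements are asymptotic, and the $o(1)$ terms depend on $U$ and $d$. We have not optimized the constant $3d+5$.

\subsection{Organization of the paper}
Section \ref{sec:main} proves Theorem \ref{thm:main} and its corollaries. Section \ref{sec:trap} proves Theorem \ref{thm:trap}.

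\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The proof rests on counting records. Among $n$ independent samples there are about $\ln n$ records \cite{Ren}, and we prove a version of this fact for \eqref{eq:sde}. Between records the threshold is constant, so $Z$ follows a Markov process. We show that this process mixes quickly and finds lower values quickly. Consequently $\M$ comes very close to $U_{\min}$, after which further records are too rare to affect the law of $Z_t$.

We may assume $U_{\min}=0$. Assumption \ref{ass}(1) then gives
\[\kappa|x|^2-C\le U(x)\le C(1+|x|^2),\qquad|\nabla U|^2\le CU.\]
Throughout this section $t$ is large and fixed, and we write
\[
\epsilon=\epsilon_t,\quad\Phi=\Phi(\epsilon),\quad L=\ln t,\quad\omega=e^{L^{3/5}},\quad T=\lfloor t\epsilon^2/\omega\rfloor,\quad t_0=t-T .
\]
By Assumption \ref{ass}(3) and \eqref{eq:cool}, for every fixed $k$ and all large $t$,
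\begin{equation}\label{eq:basic}
t^{-1/8}\le\epsilon\le C/L,\qquad\omega^k e^{\Phi}\epsilon^{-3d-5}\le t,\qquad\sup_{t_0-1\le s\le t}|\epsilon_s-\epsilon|\le C\epsilon^2/\omega .
\end{equation}
Since $|\Phi'(\tau)|\le\tau^{-2}$, we also have $\Phi(\epsilon_s)=\Phi+o(1)$ on $[t_0,t]$.

The \emph{grid times} are $t_0,t_0+1,\dots,t$. A quantity is \emph{negligible} if it is $O(t^{-k})$ for every $k$, uniformly in all other variables. We denote such quantities by $\nn$.

\subsection{Lyapunov function and confinement}

Given constants $R,\bar c\ge1$, call $(x,y)$ \emph{regular} if $|x|\le R\sqrt L$ and $|y|\le R\sqrt{\epsilon L}$. For $s\in[t_0,t]$, let $\G_s$ be the event that
\begin{itemize}
\item $\M_{t_0}\le\bar c$;
\item $Z_u$ is regular for all $u\in[t_0,s]$;
\item $|X_u-X_v|\le R\epsilon\sqrt L$ for all $u,v\in[t_0,s]$ with $|u-v|\le1$.
\end{itemize}

\begin{proposition}\label{prop:good}
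There are constants $R$ and $\bar c$ such that $\Pb(\G_t^c)=O(t^{-2})$.
\end{proposition}

\begin{proof}
By \eqref{eq:force}, the force is $a_s\nabla U(X_s)$ with $\kappa\epsilon_s\le a_s\le C$, whatever the value of $c_s$. Let $W=X+\epsilon_sY$ and $V=|W|^2+|\epsilon_sY|^2$. By It\^o's formula, the quadratic variation of $V$ grows at rate at most $16\epsilon_s^2V$, and its drift is
\[
2(X+2\epsilon_sY)\cdot(-\epsilon_sa_s\nabla U(X)+\epsilon_s'Y)-2\epsilon_s|Y|^2+4d\epsilon_s^2 .
\]
We have $4\epsilon_s^2a_s|Y||\nabla U|\le\frac12\epsilon_s|Y|^2+8\epsilon_s^3a_s^2|\nabla U|^2$, and $|\epsilon_s'|\le\epsilon_s^3$ for large $s$. Hence, after a fixed time $s_*$, the drift is at most
\[-\epsilon_sa_s(r|X|^2-C_1)-\epsilon_s|Y|^2\]
for a constant $C_1$. This is at most $-\kappa\epsilon_s^2V$ if $r|X|^2\ge2C_1$. The same holds if $r|X|^2<2C_1$ and $V$ exceeds a large constant $V_0$, because then $\epsilon_s^2|Y|^2\ge V/4$. So for small $\beta>0$, the process $\Theta=e^{\beta V}$ has drift at most
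\[
-\kappa\epsilon_s^2\Theta+C\one_{\{V\le V_0\}},\qquad s\ge s_* .
\]

All moments of $V_{s_*}$ are finite, so $V_{s_*}\le\sqrt t$ with probability $1-O(t^{-2})$. Condition on $\F_{s_*}$ and work on this event. Note that $\int_{s_*}^{t/2}\epsilon_s^2ds\ge\kappa t^{3/4}$. The probability that $V>V_0$ throughout $[s_*,t/2]$ is therefore at most $\exp(\beta\sqrt t-\kappa t^{3/4})$. This gives the bound on $\M_{t_0}$, with $\bar c=1+\max\{U(x):|x|^2\le2V_0\}$. We also get $\E\Theta_{t/2}\le Ct$. The maximal inequality for the non-negative supermartingale $\Theta_s+C(t-s)$ shows that $\sup_{[t/2,t]}\Theta\le t^3$ with probability $1-O(t^{-2})$. In that case $|X_s|+\epsilon_s|Y_s|\le C\sqrt L$ on $[t/2,t]$.

A union bound over a mesh of size $1/t$ shows that, with probability $1-O(t^{-2})$,
\begin{equation}\label{eq:modulus}
|B_u-B_v|\le C\sqrt{(|u-v|+1/t)\ln t}\qquad(u,v\in[0,t]).
\end{equation}
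For $v\le u$ put $k(w)=\exp(-\int_w^u\epsilon_s^{-1}ds)$. Variation of constants and integration by parts give
\begin{multline}\label{eq:voc}
Y_u=k(v)Y_v-\int_v^uk(w)a_w\nabla U(X_w)\,dw\\
+\sqrt2\,k(v)(B_u-B_v)+\sqrt2\int_v^uk'(w)(B_u-B_w)\,dw .
\end{multline}
Take $u\in[t_0,t]$ and $v=u-1$. On $[v,u]$ the temperature lies in $[\epsilon/2,2\epsilon]$, so
\[
|Y_u|\le Ce^{-1/(2\epsilon)}\sqrt L/\epsilon+C\epsilon\sqrt L+C\sqrt{(\epsilon+1/t)L}\le C\sqrt{\epsilon L}.
\]
Finally,
\[d(X+\epsilon Y)=\big((1-\epsilon/\epsilon_s)Y-\epsilon a_s\nabla U(X)\big)ds+\sqrt2\epsilon\,dB,\]
and $|1-\epsilon/\epsilon_s|\le C\epsilon$. This gives the bound on the increments of $X$.
\end{proof}

\subsection{A change of measure and the frozen process}

\begin{lemma}\label{lem:gir}
For $j=1,2$, let $\Pb_j$ be the law, on a bounded time interval, of the solution of $dX=Y\,ds$, $dY=b_j\,ds+\sqrt2\,dB$. Assume that the initial laws agree and that the $b_j$ are non-anticipating with linear growth. Let $\sigma$ be a stopping time with $\int^\sigma|b_1-b_2|^2ds\le K^2$. Then for $A\in\F_\sigma$ and $\lambda>0$,
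\[\Pb_1(A)\le e^{K\lambda+K^2}\Pb_2(A)+e^{-\lambda^2}.\]
The same bound holds for Gaussian laws $N(m_j,\Sigma)$ with $2|\Sigma^{-1/2}(m_1-m_2)|^2\le K^2$.
\end{lemma}

\begin{proof}
Under $\Pb_1$, the log-likelihood ratio on $\F_\sigma$ is $N+\langle N\rangle/2$, where $N$ is a continuous martingale with $\langle N\rangle\le K^2/2$. Thus $\Pb_1(N>K\lambda)\le e^{-\lambda^2}$, and the bound follows. The Gaussian case is identical.
\end{proof}

We first use the lemma to make the temperature piecewise constant. Let $\bar\Pb$ be the law obtained by using $\epsilon_s$ on $[s,s+1)$ for every grid time $s<t$, keeping the same functional $c$. Let $\sigma$ be the first time after $t_0$ at which $|X|+|Y|\ge L$. Before $\sigma$ the two drifts differ by at most $CL/(t\epsilon^2)$, so we may take $K^2=CL^2/(t\epsilon^2)$ and $\lambda=L$. As $\G_t\subset\{\sigma>t\}$, we obtain $\bar\Pb(\G_t^c)=O(t^{-2})$ and, uniformly over events $A$,
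\[\Pb(A)=(1+o(1))\bar\Pb(A)+O(t^{-2}).\]
Since $t^{-2}=o(\epsilon e^{-\Phi})$, it suffices to prove items (1) and (3) of the theorem under $\bar\Pb$. \emph{From now on we work under this law and call it $\Pb$.}

For $\tau\in[\epsilon/2,2\epsilon]$ and $c\in[0,\bar c]$, define $G_{\tau,c}=\psi_\tau(U-c)$, where
\[
\psi_\tau(u)=\int_0^u\frac{1+f'(v)}{f(v)+\tau}\,dv\quad(u\ge0),\qquad\psi_\tau(u)=(1+f'(0))(e^{u/\tau}-1)\quad(u<0).
\]
On $\{U\ge c\}$, the gradient of $G_{\tau,c}$ is given by \eqref{eq:force}. Directly from the definition,
\begin{equation}\label{eq:G}
\begin{gathered}
0\le\psi_\tau'\le C/\epsilon,\qquad|\psi_\tau''(u)|\le\frac{C}{\epsilon^2(1+u_+)},\qquad|\partial_\tau G_{\tau,c}|\le\frac{C(1+U)}{\epsilon^2},\\
\kappa U-C\le G_{\tau,c}\le\Phi(\tau)+\ln(1/\epsilon)+C(1+U).
\end{gathered}
\end{equation}
Because $|\nabla U|^2\le CU$, the force $\tau\nabla G_{\tau,c}$ is $C/\epsilon$-Lipschitz. Moreover $G_{\tau,c}\le C$ on $\{U\le\epsilon\}$, a set that contains a ball of radius $\kappa\sqrt\epsilon$. Hence
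\begin{equation}\label{eq:Z}
\kappa\epsilon^{d/2}\le\int e^{-G_{\tau,c}}dx\le C .
\end{equation}
For $\tau=\epsilon$ and $c=0$ this integral is $\mathcal Z(\epsilon)$.

The \emph{frozen process at level $c$} is the Markov process that solves, on each grid interval $[s,s+1)$,
\[
dX=Y\,du,\qquad dY=\big(-Y/\epsilon_s-\epsilon_s\nabla G_{\epsilon_s,c}(X)\big)du+\sqrt2\,dB .
\]
Let $P_s$ be its transition operator from $s$ to $s+1$, and let $P_{s,t}=P_s\cdots P_{t-1}$. The operator $P_s$ preserves the probability measure
\[\pi_s\propto\exp\big(-G_{\epsilon_s,c}(x)-|y|^2/2\epsilon_s\big).\]
We omit $c$ from this notation; all estimates are uniform in $c\in[0,\bar c]$. Assumption \ref{ass}(4) and pathwise uniqueness for the frozen equation give the following property.

\begin{itemize}
\item[(F)] Let $s$ be a grid time with $\M_{s-\ell}=\M_s=c\le\bar c$. Until it enters $\{U<c\}$, the process $Z$ coincides with the frozen process at level $c$ that starts from $Z_s$ and is driven by the same Brownian motion.
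\end{itemize}

\subsection{Comparison with a free process}

Cover the $1$-neighbourhood of $\{U\le\bar c\}$ by at most $C\epsilon^{-d}$ disjoint cubes $D_i$ of side $\epsilon$, each meeting it. Let $x_i$ be the centre of $D_i$. The \emph{free process} solves $dX=Y\,du$, $dY=-\epsilon^{-1}Y\,du+\sqrt2\,dB$. Let $Q_i$ be its law when it starts from $(x_i,0)$. When it starts from $(x,y)$, we have $X_u+\epsilon Y_u=x+\epsilon y+\sqrt2\epsilon B_u$, and
\begin{equation}\label{eq:free}
|Y_u|+\epsilon^{-1}|X_u-x|\le C\Big(|y|+\sup_{v\le u}|B_v|\Big).
\end{equation}
For $u\ge1/2$, the Gaussian vector $\big((X_u+\epsilon Y_u)/\epsilon,\ Y_u/\sqrt\epsilon\big)$ has covariance
\begin{equation}\label{eq:cov}
\operatorname{diag}(2uI_d,I_d)+O(\sqrt\epsilon).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $Z$ be the adaptive process or a frozen process. Let $1\le m\le\ell+2$ and $t_0\le s\le t-m$. The following hold on the event that $Z_s$ is regular and $X_s\in D_i$.
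\begin{enumerate}
\item For every $[0,1]$-valued functional $g$ of the path on $[1/2,m]$,
\[\omega^{-1}Q_i(g)-\nn\le\E[g(Z_{s+\cdot})\mid\F_s]\le\omega\,Q_i(g)+\nn .\]
\item If $X_s$ is also within distance $R\epsilon\sqrt L$ of $\{U\le c\}$, where $c\in[0,\bar c]$, then for every $h:\R^{2d}\to[0,1]$,
\[\E[h(Z_{s+m})\mid\F_s]\le\omega^2\epsilon^{-d}\pi_t(h)+\nn ,\]
where $\pi_t$ is taken at level $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lambda=L^{5/9}$. Then $e^{-\lambda^2}$ is negligible and $e^{C\lambda}\le\sqrt\omega$. Note that $|Y_s|\le C$ by \eqref{eq:basic}.

(1) We first compare $Z_{s+\cdot}$ with the free process started from $Z_s$. Let $\sigma$ be the first time at which $|X-X_s|\ge1$ or $|Y|\ge L$. Before $\sigma$ the drifts differ by at most $C+CL/\omega\le C$. By \eqref{eq:free}, the event $\{\sigma\le m\}$ has negligible probability for the free process. By Lemma \ref{lem:gir}, the same is true for $Z$. Applying that lemma on $\{\sigma>m\}$, in both directions, compares the two laws up to a factor $\sqrt\omega$ and a negligible error.

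Next we compare the free processes started from $Z_s$ and from $(x_i,0)$. At time $1/2$, the means of the vector in \eqref{eq:cov} differ by $O(1)$. The Gaussian case of Lemma \ref{lem:gir} and the Markov property compare the two laws on $[1/2,m]$, with a second factor $\sqrt\omega$.

(2) Under $Q_i$, the density of $Y_m$ is at most twice that of $N(0,\epsilon I_d)$. Given $Y_m$, the vector $X_m$ is Gaussian with covariance at least $\epsilon^2I_d$, by \eqref{eq:cov}. So the law of $Z_m$ is at most $C\epsilon^{-d}\,dx\otimes N(0,\epsilon I_d)$. By \eqref{eq:free}, $|X_m-x_i|\le\epsilon\lambda$ outside a negligible event. On that ball $U\le c+C\epsilon\lambda$, and hence $G_{\epsilon,c}\le C\lambda$. By \eqref{eq:Z},
\[Q_i(h(Z_m))\le C\epsilon^{-d}e^{C\lambda}\pi_t(h)+\nn\le\omega\epsilon^{-d}\pi_t(h)+\nn.\]
Now apply (1).
\end{proof}

\subsection{The number of records}

Call a grid time $u\ge t_0+2$ a \emph{record time} if $\M_u<\M_{u-1}$. Set
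\[
\underline U_s=\min_{[s+1/2,\,s+1]}U(X),\qquad v_i(b)=Q_i(\underline U_0<b).
\]
Each $v_i$ is non-decreasing and left-continuous. If $u$ is a record time and $\G_u$ holds, then for $s=u-1$ or $s=u-3/2$,
\begin{equation}\label{eq:obs}
Z_s\text{ is regular},\qquad X_s\in\textstyle\bigcup_iD_i,\qquad\underline U_s<\M_{u-1}\le\M_s .
\end{equation}

\begin{proposition}\label{prop:records}
With probability $1-O(t^{-2})$, there are at most $\omega^3\epsilon^{-d}$ record times.
\end{proposition}

\begin{proof}
Fix a cube $D_i$, and let $s\le t-1$ run through one of the progressions $t_0+\mathbb N$ and $t_0+\frac12+\mathbb N$. Put $p_s=v_i(\M_s)$, which is non-increasing in $s$. Let $E_s\in\F_s$ be the event that $Z_s$ is regular, $X_s\in D_i$ and $p_s\ge t^{-4}$. Define
\[
A_s=E_s\cap\{\underline U_s<\M_s\},\qquad A_s'=E_s\cap\{v_i(\underline U_s)\le p_s/2\}.
\]
Both events are in $\F_{s+1}$, and $A_s'\subset A_s$. On $A_s'$ we have $p_{s+1}\le p_s/2$. So at most $7L$ of the events $A'_s$ occur.

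For $0<p<1$, let $b_p=\sup\{b:v_i(b)\le p\}$. Then $v_i(b_p)\le p\le Q_i(\underline U_0\le b_p)$, and therefore $Q_i(v_i(\underline U_0)\le p)\ge p$. On $E_s$, Lemma \ref{lem:comp}(1) now gives
\[
\Pb(A_s\mid\F_s)\le2\omega p_s,\qquad\Pb(A_s'\mid\F_s)\ge\frac{p_s}{3\omega}.
\]
With $\beta=1/(12\omega^2)$, it follows that
\[
\E\big[e^{\beta\one_{A_s}-\one_{A_s'}}\,\big|\,\F_s\big]=1+(e^\beta-1)\Pb(A_s\mid\F_s)-e^\beta(1-e^{-1})\Pb(A_s'\mid\F_s)\le1 .
\]
By Markov's inequality, $\sum_s\one_{A_s}\le(7L+L^2)/\beta$ outside an event of probability $e^{-L^2}$. Summing over the cubes and the two progressions, at most $C\epsilon^{-d}\omega^2L^2\le\omega^3\epsilon^{-d}$ of the events $A_s$ occur, outside a negligible event.

On $\G_t$, by \eqref{eq:obs}, every record time produces either one of these events or a time $s$ such that, for some $i$, $Z_s$ is regular, $X_s\in D_i$, $v_i(\M_s)<t^{-4}$ and $\underline U_s<\M_s$. By Lemma \ref{lem:comp}(1), the probability that such a time exists is at most $2t(\omega t^{-4}+\nn)\le t^{-2}$. Finally, each $s$ is produced by at most one record time.
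\end{proof}

\subsection{The Poincar\'e inequality and mixing of the frozen process}

The first part of the next proof is the coupling by change of measure of Guillin and Wang \cite{GW}.

\begin{lemma}\label{lem:poinc}
Let $s<t$ be a grid time and let $0\le g\le1$. Then $P_sg$ is $C/\epsilon$-Lipschitz, and
\[
\rho\Var_{\pi_s}(P_sg)\le\pi_s(g^2)-\pi_s\big((P_sg)^2\big),\qquad\rho=\kappa\epsilon^3e^{-\Phi}.
\]
\end{lemma}

\begin{proof}
Given $z$ and $z'$, let $\xi$ be the cubic polynomial with $(\xi,\xi')(0)=z'-z$ and $(\xi,\xi')(1)=0$. Let $Z$ be the frozen process started from $z$, with time counted from $s$. Then $Z+(\xi,\xi')$ starts from $z'$ and ends at $Z_1$. It solves the frozen equation with an additional drift of size at most $C|z-z'|/\epsilon$. By Girsanov's theorem, $P_sg(z')=\E[Dg(Z_1)]$, where $\E D=1$ and $\E D^2\le\exp(C|z-z'|^2/\epsilon^2)$. The Cauchy--Schwarz inequality yields
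\[
|P_sg(z')-P_sg(z)|^2\le\big(e^{C|z-z'|^2/\epsilon^2}-1\big)\big(P_sg^2-(P_sg)^2\big)(z).
\]
So $P_sg$ is Lipschitz, and $|\nabla P_sg|^2\le C\epsilon^{-2}(P_sg^2-(P_sg)^2)$ almost everywhere. Integrating against $\pi_s$, we see that it remains to prove
\begin{equation}\label{eq:PI}
\Var_{\pi_s}(h)\le C\epsilon^{-1}e^{\Phi}\,\pi_s(|\nabla h|^2)
\end{equation}
for bounded Lipschitz $h$. By tensorization, only the $x$-marginal needs an argument.

Fix a function $\tilde f\in C^1(\R)$ that lies between two positive constants and equals $f$ on $[1,\infty)$. Put
\[G^0=\int_1^{U-c}\frac{dv}{\tilde f(v)+\epsilon_s}.\]
Then $G^0$ is locally bounded and $x\cdot\nabla G^0\ge\kappa|x|^2-C$, uniformly in the parameters. Thus $w=1+|x|^2$ satisfies
\[\Delta w-\nabla G^0\cdot\nabla w\le-\kappa w+C\one_K\]
for a fixed ball $K$. By \cite[Theorem 1.4]{BBCG}, this inequality implies a Poincar\'e inequality for the normalized measure $e^{-G^0}dx$ with constant $(1+CC_K)/\kappa$, where $C_K$ is the Poincar\'e constant of its restriction to $K$. This constant is uniformly bounded.

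On $\{U-c\ge1\}$ we have $G_{\epsilon_s,c}-G^0=\Phi(\epsilon_s)+\ln(1+f(U-c)/\epsilon_s)$. Elsewhere $G^0$ is bounded and $-C\le G_{\epsilon_s,c}\le\Phi+\ln(1/\epsilon)+C$. So the oscillation of $G_{\epsilon_s,c}-G^0$ is at most $\Phi+\ln(1/\epsilon)+C$. Perturbing a potential multiplies the Poincar\'e constant by at most the exponential of the oscillation \cite{HS}. This proves \eqref{eq:PI}.
\end{proof}

We need two further facts. The first concerns the change of temperature. By \eqref{eq:G} and \eqref{eq:Z}, the set $\{|x|+|y|>L\}$ has negligible mass under each $\pi_s$. Off this set, the logarithms of the unnormalized densities at consecutive grid times $s,s'$ differ by at most $CL^2/(t\epsilon^2)$. Hence, for $0\le g\le1$,
\begin{equation}\label{eq:step}
\pi_s(g)\le e^\eta\pi_{s'}(g)+\nn,\qquad\eta=\frac{CL^2}{t\epsilon^2},\qquad T\eta\to0 .
\end{equation}

The second fact turns $L^2$ bounds into pointwise bounds. For $0\le g\le1$ and a number $m$,
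\begin{equation}\label{eq:point}
\pi_s\big((P_sg-m)^2\big)\le\nn\quad\Longrightarrow\quad|P_sg(z)-m|\le\nn\ \text{ for all regular }z .
\end{equation}
Indeed, $P_sg$ is $t$-Lipschitz. By \eqref{eq:G}, the density of $\pi_s$ is at least $t^{-C}$ within distance $1/t$ of a regular point. So a deviation of $t^{-k}$ at $z$ forces the integral to be at least a fixed negative power of $t$.

We now choose the time scales:
\[
S=\lceil\omega\epsilon^{-3}e^\Phi\rceil,\qquad q=\frac{\omega^8}{t\epsilon^{2d+2}},\qquad S'=\Big\lceil\frac{\omega^3}{q\epsilon^d}\Big\rceil .
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:scales}
\frac1t\le q\le\frac{\epsilon^{d+3}e^{-\Phi}}{\omega^6}\le\rho,\qquad Sq\le\frac{\epsilon^d}{\omega^4},\qquad S=o(T),\qquad\omega^3\epsilon^{-d}S'=o(T).
\end{equation}

\begin{proposition}\label{prop:frozen}
Consider the frozen process at level $c\in[0,\bar c]$. Let $s$ be a grid time, $0\le g\le1$, and $z$ a regular point.
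\begin{enumerate}
\item Both $\pi_s(P_{s,t}g)$ and $\pi_t(P_{s,t}g)$ equal $(1+o(1))\pi_t(g)$ up to a negligible error.
\item If $s\le t-S$, the same is true of $P_{s,t}g(z)$.
\item Let $b\le c$ satisfy $\max_iv_i(b)\ge q$, and let $s+S'\le t$. If the process starts from $z$ at time $s$, the probability that $U(X)\ge b$ throughout $[s,s+S']$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g_u=P_{u,t}g$. Invariance gives $\pi_u(g_u)=\pi_u(g_{u+1})$, so (1) follows by iterating \eqref{eq:step}.

For (2), use Lemma \ref{lem:poinc} and apply \eqref{eq:step} to $(g_{u+1}-\pi_{u+1}(g_{u+1}))^2$. This gives
\[
(1+\rho)\Var_{\pi_u}(g_u)\le\Var_{\pi_u}(g_{u+1})\le e^\eta\Var_{\pi_{u+1}}(g_{u+1})+\nn .
\]
Since $\rho S\ge\kappa\omega$, the variance of $g_s$ under $\pi_s$ is negligible. We conclude by \eqref{eq:point} and (1).

For (3), choose $i$ with $v_i(b)\ge q$ and let $A=D_i\times\{|y|\le\sqrt\epsilon\}$. As $q\ge1/t$, \eqref{eq:free} shows that $x_i$ is within distance $C\epsilon\sqrt L$ of $\{U<b\}$. Thus $G_{\epsilon_u,c}\le C\sqrt L$ on $D_i$, and $\pi_u(A)\ge\epsilon^d/\omega$ for all grid times $u$. Define the killed operator
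\[\hat P_uw(z)=\E\big[w(Z_{u+1});\ \underline U_u\ge b\mid Z_u=z\big].\]
By Lemma \ref{lem:comp}(1), the killing probability from any point of $A$ is at least $q'=q/(2\omega)$.

Let $0\le w\le1$, $h=P_uw$ and $\Delta=\pi_u(w^2)-\pi_u((\hat P_uw)^2)$. Since $\hat P_uw\le h$, Lemma \ref{lem:poinc} gives $\Delta\ge\rho\Var_{\pi_u}(h)$. By the Cauchy--Schwarz inequality, $(\hat P_uw)^2\le(1-q'\one_A)P_uw^2$, and so $\Delta\ge q'\pi_u(\one_Ah^2)$. Using $q'\le\rho$,
\[
\pi_u(A)\,\pi_u(h^2)\le2\pi_u(\one_Ah^2)+3\Var_{\pi_u}(h)\le5\Delta/q' .
\]
Therefore
\[
(1+\gamma)\,\pi_u\big((\hat P_uw)^2\big)\le\pi_u(w^2),\qquad\gamma=\frac{q\epsilon^d}{10\omega^2}.
\]
We have $\gamma S'\ge\omega/10$. Iterating with \eqref{eq:step}, the function $w=\hat P_{s+1}\cdots\hat P_{s+S'-1}1$ satisfies $\pi_s((P_sw)^2)\le\pi_s(w^2)\le\nn$. The probability in (3) is at most $P_sw(z)$, which is negligible by \eqref{eq:point}.
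\end{proof}

\subsection{Descent of the running minimum}

Define the deterministic level
\[b_*=\sup\{b:\max_iv_i(b)\le q\}.\]
Then $b_*\ge0$, and $\max_iv_i(b_*)\le q$ by left-continuity. To bound $b_*$, let $D_i$ contain a global minimizer $x_*$. Under $Q_i$, the vector $X_1$ is Gaussian with mean $x_i$ and covariance between $\epsilon^2I_d$ and $2\epsilon^2I_d$. So $Q_i(|X_1-x_*|<\epsilon\varrho)\ge\kappa\varrho^d$ for $\varrho\le1$. Since $U(x)\le C|x-x_*|^2$ and $q\to0$,
\begin{equation}\label{eq:bstar}
b_*\le C\epsilon^2q^{2/d}.
\end{equation}
Put $t_1=t_0+\lfloor T/2\rfloor$. For grid times $u\ge t_1+1$, let
\[\mathcal R_u=\G_u\cap\{\M_u<\M_{u-1}\le b_*\}.\]

\begin{proposition}\label{prop:descent}
We have $\Pb(\M_{t_1}>b_*)=O(t^{-2})$, and $\Pb(\mathcal R_u)\le3\omega q$ for every grid time $u\ge t_1+1$.
\end{proposition}

\begin{proof}
Let $b>b_*$. Suppose that $\M_{t_1}\ge b$, that $\G_t$ holds, and that there are at most $\omega^3\epsilon^{-d}$ record times. By \eqref{eq:scales}, there is then a grid time $s\le t_1-S'$ such that $Z_s$ is regular and
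\[\M_{s-\ell}=\M_{s+S'}\in[b,\bar c].\]
For each fixed $s$, condition on $\F_s$. Property (F) and Proposition \ref{prop:frozen}(3), with $c=\M_s$, show that this event has negligible probability. A union bound over $s$ and Propositions \ref{prop:good} and \ref{prop:records} give $\Pb(\M_{t_1}\ge b)=O(t^{-2})$, uniformly in $b$. Now let $b\downarrow b_*$.

On $\mathcal R_u$, \eqref{eq:obs} holds with $\underline U_s<b_*$ for one of two values of $s$. For each of them, Lemma \ref{lem:comp}(1) bounds the probability by $\omega q+\nn$.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item (3) follows from Proposition \ref{prop:descent}, \eqref{eq:bstar} and the definition of $q$.

We turn to item (1). Let $g=\one_A$ and $\pi^*=\pi^*_\epsilon$. For $c\le b_*$, \eqref{eq:G} and \eqref{eq:bstar} give $|G_{\epsilon,c}-G_{\epsilon,0}|\le Cb_*/\epsilon\to0$. So at every such level $\pi_t=(1+o(1))\pi^*$, uniformly.

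Lemma \ref{lem:comp}(2) and Proposition \ref{prop:frozen}(1) then yield a restart estimate, valid for the adaptive and the frozen processes. Suppose that $Z_s$ is regular and that $X_s$ is within distance $R\epsilon\sqrt L$ of $\{U\le c\}$, where $c\le b_*$ is $\F_s$-measurable. For every grid time $u\in[s+1,s+\ell+2]$, with $P_{u,t}$ taken at level $c$,
\begin{equation}\label{eq:restart}
\E[P_{u,t}g(Z_u)\mid\F_s]\le\Gamma:=2\omega^2\epsilon^{-d}\pi^*(g)+\nn .
\end{equation}

Put $s_0=t-S$. By \eqref{eq:scales}, $s_0-\ell\ge t_1$. Define
\[
\mathcal B=\G_t^c\cup\{\M_{t_1}>b_*\},\qquad\mathcal E=\G_{s_0}\cap\{\M_{s_0-\ell}=\M_{s_0}\le b_*\}.
\]
By Propositions \ref{prop:good} and \ref{prop:descent} and by \eqref{eq:scales}, $\Pb(\mathcal B)=O(t^{-2})$ and
\begin{equation}\label{eq:rare}
\Pb(\mathcal B)+\sum_{s_0-\ell<u\le t}\Pb(\mathcal R_u)\le C\epsilon^d\omega^{-3}.
\end{equation}
In particular $\Pb(\mathcal E)\to1$.

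On $\mathcal E$, let $\tilde Z$ be the frozen process at level $\M_{s_0}$, started from $Z_{s_0}$ and driven by the same Brownian motion. By Proposition \ref{prop:frozen}(2), up to a negligible error,
\begin{equation}\label{eq:mainterm}
\E[g(\tilde Z_t);\mathcal E]=(1+o(1))\pi^*(g).
\end{equation}
Let $\sigma=\inf\{u\ge s_0:U(X_u)<\M_{s_0}\}$. By (F), $Z=\tilde Z$ up to time $\sigma\wedge t$ on $\mathcal E$. Hence $\E g(Z_t)$ differs from the left side of \eqref{eq:mainterm} by at most $J_1+J_2$, where
\[
J_1=\E\big[g(Z_t);(\mathcal E\cap\{\sigma\ge t\})^c\big],\qquad J_2=\E\big[g(\tilde Z_t);\mathcal E\cap\{\sigma<t\}\big].
\]

\emph{The term $J_1$.} On the event in $J_1$ and outside $\mathcal B$, there is a last record time $u\in(s_0-\ell,t]$. Then $\mathcal R_u$ holds and $\M_t=\M_u$. The values $u>t-\ell$ contribute at most $3\ell\omega q$. Let $u\le t-\ell$. On $\mathcal R_u$, the point $X_u$ is within distance $R\epsilon\sqrt L$ of $\{U\le\M_u\}$. If $\M_t=\M_u$, then by (F) the process coincides on $[u+\ell,t]$ with the frozen process at level $\M_u$. Using \eqref{eq:restart} at this level,
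\[
\E[g(Z_t);\mathcal R_u,\ \M_t=\M_u]\le\E[P_{u+\ell,t}g(Z_{u+\ell});\mathcal R_u]\le\Gamma\,\Pb(\mathcal R_u).
\]

\emph{The term $J_2$.} The part of the event on which $\sigma>t-1$ or $\G_\sigma$ fails is contained in $\mathcal B\cup\mathcal R_t$. On the remaining part, $\tilde Z_\sigma$ is regular and $U(\tilde X_\sigma)=\M_{s_0}$. Apply the strong Markov property of $\tilde Z$ at $\sigma$, and then \eqref{eq:restart} with $u$ the first grid time not smaller than $\sigma+1$. This part contributes at most $\Gamma\,\Pb(\mathcal E\cap\{\sigma<t\})$, and this probability is bounded by the left side of \eqref{eq:rare}.

Altogether, by \eqref{eq:rare} and \eqref{eq:scales},
\[
J_1+J_2\le C\Gamma\epsilon^d\omega^{-3}+C\omega q+O(t^{-2})\le\frac C\omega\,\pi^*(g)+o(\epsilon e^{-\Phi}).
\]
With \eqref{eq:mainterm}, this proves item (1).

For item (2), the definition of $\pi^*$ gives
\[
\pi^*(U>\delta)=\frac{\epsilon e^{-\Phi}}{\mathcal Z(\epsilon)}\int_{\{U>\delta\}}\frac1{f(U)+\epsilon}\exp\Big(-\int_1^U\frac{du}{f(u)+\epsilon}\Big)dx .
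\]
The integrand is at most $C_\delta e^{-\kappa U}$, so the integral tends to $I(\delta)\in(0,\infty)$. Since $\mathcal Z(\epsilon)\le C$, the error in item (1) is $o(\pi^*(U>\delta))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
By dominated convergence, $\tau\Phi(\tau)\to0$ as $\tau\to0$. As $f'(0)=0$, we have $f(u)\le Cu^2$. Hence, for small $\tau$,
\begin{equation}\label{eq:Phi}
\kappa\tau^{-1/2}\le\Phi(\tau)=o(1/\tau).
\end{equation}
In all three cases it follows that $\ln(1/\epsilon_t)=O(\ln\ln t)$ and that \eqref{eq:cool} holds. In case (2), \eqref{eq:Phi} gives $\epsilon_t=o(1/\ln t)$, and the inequality $|\Phi'|\ge\Phi^2$ gives $|\epsilon_t'|=O(1/t)$.

By Theorem \ref{thm:main}(2) and \eqref{eq:Z},
\[\ln p(t)=-\Phi(\epsilon_t)+O(\ln(1/\epsilon_t))\sim-\Phi(\epsilon_t).\]
This proves all the statements on $p(t)$. The almost sure bound follows from Theorem \ref{thm:main}(3), the Borel--Cantelli lemma along $t=2^k$, and the monotonicity of $\M$.
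\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
On $[0,1]$ we have $f(v)\ge\kappa v$ and $|f(v)-f'(0)v|\le Cv^2$. So $1/(f(v)+\tau)$ and $1/(f'(0)v+\tau)$ differ by at most $C$. Consequently
\[\Phi(\tau)=(\nu-1)\ln(1/\tau)+O(1),\qquad\psi_\tau(u)=\nu\ln(1+u/\tau)+O(1)\quad(0\le u\le1).\]
The first identity gives \eqref{eq:cool} and $\epsilon e^{-\Phi}\le C\epsilon^\nu$. The second, together with $\psi_\tau'\ge\kappa$ on $[1,\infty)$, gives $e^{-G_{\epsilon,0}}\le C(\epsilon/\delta)^\nu e^{-\kappa U}$ on $\{U>\delta\}$. By \eqref{eq:Z}, $\pi^*_\epsilon(U>\delta)\le C\delta^{-\nu}\epsilon^{\nu-d/2}$. Now apply Theorem \ref{thm:main}(1).
\end{proof}

\section{Failure beyond the critical schedule}\label{sec:trap}

In this section we return to the original process \eqref{eq:sde}. As long as it stays in one well, the threshold cannot fall below the bottom of that well. The confining force is then bounded from below, and a Lyapunov function controls the exit probability.

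\begin{proof}[Proof of Theorem \ref{thm:trap}]
By \eqref{eq:Phi}, $\epsilon_u\ge\kappa/(\ln u)^2$ for large $u$, and $\epsilon_u\ln u\to0$. Fix $\beta<1$ and $\gamma>1$ with $\gamma<\beta\theta$. Translate so that $x_0=0$, and put $V=U-U(0)$. For small $r_0$ we have
\[\kappa|x|^2\le V\le C|x|^2,\qquad|\nabla V|^2\ge\kappa V\qquad\text{on }\{|x|\le2r_0\},\]
with constants independent of $r_0$. Let $\zeta$ be the exit time of $X$ from $\{|x|<r_0\}$. It suffices to show that $\Pb(\zeta=\infty)>0$.

Let $s$ be large. By Girsanov's theorem, the law of $Z$ on $[0,s]$ is equivalent to its law when the drift of $Y$ is removed. In that case $Y$ is a Brownian motion, so the event
\[\{\zeta>s,\ |X_s|+|Y_s|\le\epsilon_s\}\]
has positive probability. We condition on $\F_s$ and work on this event. Below, $o(1)$ refers to $s\to\infty$ and is uniform in $u\ge s$.

We first bound the velocity. Apply \eqref{eq:modulus} along dyadic times. With probability at least $3/4$,
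\[|B_u-B_v|\le C\sqrt{(u-v+1/u)\ln u}\qquad\text{for all }s\le v\le u.\]
On this event, \eqref{eq:voc} with $v=\max\{s,u-1\}$ gives, for $u\le\zeta$,
\[|Y_u|\le e^{-(u-v)/(2\epsilon_u)}|Y_v|+C\sqrt{\epsilon_u\ln u}.\]
By induction over unit intervals, $\sup_{[s,\zeta]}|Y|<\eta_s$ for a deterministic $\eta_s=o(1)$. Let $\zeta'$ be the minimum of $\zeta$ and the first time after $s$ at which $|Y|\ge\eta_s$. Then $\Pb(\zeta'<\zeta\mid\F_s)\le1/4$.

Now set
\[
W=X+\epsilon_uY,\qquad p=\frac1{f(V(W))+\epsilon_u},\qquad\Psi_u=\exp\Big(\beta\int_0^{V(W)}\frac{dv}{f(v)+\epsilon_u}\Big).
\]
Write $\nabla H_{\epsilon_u,c_u}(X)=a\nabla V(X)$, so that
\[dW=\big(-\epsilon_u^2a\nabla V(X)+\epsilon_u'Y\big)du+\sqrt2\epsilon_u\,dB.\]
On $[s,\zeta']$ we have $c_u\ge\M_u\ge U(0)$ and $|W-X|\le\eta_s\epsilon_u$. Therefore
\[
\frac C{\epsilon_u}\ge a\ge\frac1{f(V(X))+\epsilon_u}\ge(1-o(1))\,p .
\]
Apply It\^o's formula to $\Psi$. The term containing $f'$ is non-positive. The terms containing $\epsilon_u'$ are $O(\Psi/(u\epsilon_u^2))=o(\epsilon_u^2p\Psi)$. So the drift of $\Psi$ is at most
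\begin{equation}\label{eq:drift}
\beta\epsilon_u^2\,p\,\Psi\,\big(-a\nabla V(W)\cdot\nabla V(X)+\beta p|\nabla V(W)|^2+C\big).
\end{equation}

If $V(W)\ge\epsilon_u$, then $|\nabla V(W)|\ge\kappa\sqrt{\epsilon_u}$, while $|\nabla V(X)-\nabla V(W)|\le C\epsilon_u$. The bracket in \eqref{eq:drift} is then at most
\[
C-\frac{1-\beta}2\,p\,|\nabla V(W)|^2\le C-\frac{\kappa V(W)}{V(W)^2+\epsilon_u},
\]
where we used $f(v)\le Cv^2$. For a large constant $C_1$, this is negative whenever $C_1\epsilon_u\le V(W)\le1/C_1$. Choose $r_0$ so small that $V\le1/C_1$ on $\{|x|\le2r_0\}$. If $V(W)\le C_1\epsilon_u$, then $\Psi\le e^{C_1}$ and \eqref{eq:drift} is at most $C$. So the drift of $\Psi$ is at most $C$ on all of $[s,\zeta']$.

It follows that
\[u^{-\gamma}\Psi_u+C\int_u^\infty v^{-\gamma}dv,\]
stopped at $\zeta'$, is a non-negative supermartingale. Its value at time $s$ is at most $Cs^{1-\gamma}$. If $\zeta'=\zeta<\infty$, then $V(W_\zeta)\ge\kappa r_0^2$, and for large $s$,
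\[\Psi_\zeta\ge\exp(\beta\Phi(\epsilon_\zeta)-C)\ge\zeta^\gamma.\]
Thus $\Pb(\zeta'=\zeta<\infty\mid\F_s)\le Cs^{1-\gamma}\le1/4$. Together with the velocity bound, this gives $\Pb(\zeta=\infty\mid\F_s)\ge1/2$ on an event of positive probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.} 13 (2008), 60--66.
\bibitem{BM} M. Bena\"im and L. Miclo. The asymptotic behavior of fraudulent algorithms. arXiv:2401.12605.
\bibitem{Choi} M. C. H. Choi. On the convergence of an improved and adaptive kinetic simulated annealing. arXiv:2009.00195.
\bibitem{Choi22} M. C. H. Choi. Landscape modification meets spin systems: from torpid to rapid mixing, tunneling and annealing in the low-temperature regime. arXiv:2208.10054.
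\bibitem{ERY1} B. Engquist, K. Ren and Y. Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.
\bibitem{ERY2} B. Engquist, K. Ren and Y. Yang. Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.
\bibitem{FQG} H. Fang, M. Qian and G. Gong. An improved annealing method and its large-time behavior. \emph{Stochastic Process. Appl.} 71 (1997), 55--74.
\bibitem{GW} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations} 253 (2012), 20--40.
\bibitem{HTW} X. He, X. Tan and R. Wu. Convergence of simulated annealing using kinetic Langevin dynamics. arXiv:2206.06179.
\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83 (1989), 333--347.
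\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46 (1987), 1159--1194.
\bibitem{JM} L. Journel and P. Monmarch\'e. Convergence of the kinetic annealing for general potentials. arXiv:2107.11619.
\bibitem{KS} I. Karatzas and S. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer, 1991.
\bibitem{KM} I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.
\bibitem{Mon} P. Monmarch\'e. Hypocoercivity in metastable settings and kinetic simulated annealing. \emph{Probab. Theory Related Fields} 172 (2018), 1215--1248.
\bibitem{Ren} A. R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8 (1962), 7--13.
\bibitem{WZ} Y. Wang and L. Zhu. Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing. arXiv:2609.28611.
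\bibitem{WH} W. Wenzel and K. Hamacher. A stochastic tunneling approach for global minimization of complex potential energy landscapes. \emph{Phys. Rev. Lett.} 82 (1999), 3003--3007.
\end{thebibliography}

\end{document}
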